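\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\large\bfseries Stable lost subspace completion for Hermite--Gaussian windows\\ and long shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting methods for ptychography lose information when the ambiguity function of the window has zeros and when the window moves by more than one pixel. We show that both losses can be repaired if the window is a polynomial times a Gaussian and the scan consists of finitely many suitably interlaced rasters, whose period may be arbitrarily long. For every object with bounded Gabor transform, data of accuracy $\eta$ determine the complete Gaussian spectrogram with accuracy $O(\eta^{1-\eps})$, for any $\eps>0$. This holds in one dimension and, for separable windows, in two. The exponent $1$ is false in general. For one-dimensional objects of length $d$ and windows truncated far out in their tails, we obtain a polynomial-time algorithm that needs only $O(d)$ measurements. It recovers every normalized object whose Gabor transform reaches an inverse polynomial level in each unit disc. For inverse polynomially small noise, its noise amplification is at most $d^\eps$ times the condition number of the complete Gaussian data.
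\end{abstract}

\section{Introduction}

Phase retrieval asks for an object $x\in\C^d$ given $y=|Ax|^2+n$, where the matrix $A$ is known and the noise $n$ is not. Multiplying $x$ by a unimodular constant does not change the data, so errors are measured by
\[
\dist(x,x')=\min_\theta\norm{x-e^{i\theta}x'}_2 .
\]

\subsection{Ptychography and the lost subspace}

In ptychography a window of length $\delta$ is moved across the object, and a diffraction pattern is recorded at each position. The data depend linearly on the $2\delta-1$ central diagonals of $xx^*$. The \emph{BlockPR} algorithm \cite{IPSV} inverts this linear map and then synchronizes phases.

Forstner, Krahmer, Melnyk and Sissouno \cite{FKMS} observed that the map is singular for symmetric windows, such as Gaussians, when $d$ is even. They called its kernel the \emph{lost subspace} and proposed to compute the missing component from the rank one structure of $xx^*$. Their analysis assumes shifts by one pixel, one fully known diagonal and at most one missing Fourier coefficient on each other diagonal, and it gives no bound for noisy data. They left open what happens for more zeros and for longer shifts; see also \cite[Section 8.1]{Phasebook}.

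We answer both questions for the windows
\begin{equation}\label{eq:window}
g(u)=h(u)e^{-u^2/2},\qquad h\neq0\text{ a complex polynomial of degree }m .
\end{equation}
These windows are dense in $L^2(\R)$, and their ambiguity functions may vanish on whole curves. The scan is a union of $4(m+1)^2-1$ interlaced rasters with a common, arbitrarily long period.

Theorem~\ref{thm:main} shows that the lost information can be completed with H\"older exponent arbitrarily close to one. It makes no genericity, randomness or non-vanishing assumption on the object, and its constants do not depend on the size of the object. Theorem~\ref{thm:alg} turns this into a polynomial-time algorithm for $O(d)$ measurements, although long shifts make almost the entire band of $xx^*$ linearly invisible. The completion step of the algorithm works for every object. The final synchronization needs a lower bound on the local energy and small noise.

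\subsection{Overview of related work}

For long shifts, almost every object is determined by its data, and a convex program succeeds when some initial entries are known \cite{JEH}. Direct methods with error bounds exist for bandlimited objects or windows \cite{PMVI} and for designed families of masks \cite{PS}.

In the continuous setting no lattice determines all signals \cite{AW,GL}. Wellershoff \cite{Wel} proved that, for the Gaussian window, three parallel lines with an irrational ratio of distances do. De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} recently constructed uniformly discrete sets that determine every $L^2$ signal for all windows \eqref{eq:window}. These are uniqueness theorems, as is the result of \cite{DJLT} on ambiguity functions with holes.

The Gaussian problem is severely ill-posed in general \cite{AG}, and stable for connected spectrograms \cite{GR}. The closest algorithmic result is due to Jaming and Rathmair \cite{JR}. For the Gaussian window and noise level $\eta$, they recover Gabor coefficients with error of order $\eta^{1/4}$ under a spectral gap condition. Their grid has mesh of order $1/\sqrt{\log(1/\eta)}$, so it must be refined as the noise decreases. In Theorem~\ref{thm:main} the scan is fixed and the exponent is $1-\eps$. For Hermite windows, the zeros of the ambiguity function are an additional obstacle to stability even with complete data; see the discussion in \cite{BR}.

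We borrow several ideas. Completion by rank and subsequent synchronization come from \cite{FKMS,IPSV}. Local phases are obtained by holomorphic extension, as in \cite{JR}. Lemma~\ref{lem:two} is a quantitative form of the irrational shift argument in \cite{Wel}. Shifted Gaussian filters were used for noniterative phase retrieval by Nakajima \cite{Nak}, and the linear equation in Remark~\ref{rem:gauss} is a cross relation in the sense of \cite{XLTK}.

\section{Preliminaries}

\subsection{Notation and Gabor transform basics}

The polynomial $h$ is fixed. The letter $C$ denotes constants that depend only on $h$, and $C_\eps$ may also depend on $\eps$. For a tempered distribution $f$ let
\[
V_gf(\tau,\xi)=\int f(u)g(u-\tau)e^{iu\xi}\,du,\qquad \Sp_gf=|V_gf|^2 .
\]
Put $\varphi(u)=e^{-u^2/2}$ and $\B=\{f:\sup|V_\varphi f|\le1\}$. Up to scaling, $\B$ contains every bounded function and every $L^2$ function. We have
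\[
V_\varphi f(\tau,\xi)=e^{-\tau^2/2}F(\tau+i\xi),\qquad F(z)=\int f(u)e^{-u^2/2+uz}\,du ,
\]
and $F$ is entire. We write $F^*(\zeta)=\overline{F(\bar\zeta)}$ and $(p\otimes q)(z,\zeta)=p(z)q(\zeta)$.

For $\lambda=(\tau_0,\xi_0)$ let $f_\lambda(u)=f(u+\tau_0)e^{iu\xi_0}$, and let $F_\lambda$ be the associated entire function. Then $\Sp_gf_\lambda=\Sp_gf(\lambda+\cdot)$ and $V_\varphi f=U_\lambda F_\lambda$, where
\begin{equation}\label{eq:U}
(U_\lambda p)(\tau_0+\tau,\xi_0+\xi)=e^{i\tau_0(\xi_0+\xi)-\tau^2/2}\,p(\tau+i\xi).
\end{equation}
For $f\in\B$ it follows that $|F_\lambda(z)|\le e^{|z|^2/2}$.

For $N\ge1$, $\Pol_N$ denotes the polynomials of degree at most $N$ in each of one or two variables. The norm $\norm p$ is the Euclidean norm of the coefficients, and $\norm p_a$ is the norm of $p(2a\,\cdot)$. The \emph{rank} of a polynomial in two variables is the rank of its coefficient matrix. We write $A\lesssim B$ for $A\le e^{CN}B$.

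\subsection{Model}

Set $\rho=2(m+1)^2$ and $J=2\rho-2$. For a period $a\ge1$ and $\alpha\in(0,1)$, the scan is
\[
T=\{a(l+j\alpha):\ l\in\Z,\ 0\le j\le J\}.
\]
We say that $\alpha$ satisfies $(D_M)$ if $\dist(k\alpha,\Z)\ge1/(6k)$ for all integers $1\le k\le M$. The number $(\sqrt5-1)/2$ satisfies $(D_M)$ for every $M$.

In the discrete model, $x\in\C^d$ is extended periodically. The window has width $W\ge1$ and integer length $\delta$:
\[
w(t)=W^{-1/2}g(t/W)\ \text{ for }|t|<\delta/2,\qquad w(t)=0\ \text{ otherwise}.
\]
The period $s$ is a divisor of $d$, we put $a=s/W$, and the shifts form the set $P=WT\bmod d$. The measurements are $y=\A(x)+n$ with real noise $n$, where
\begin{equation}\label{eq:data}
\A(x)_{t,j}=\Big(\frac{2\pi W}{2\delta-1}\Big)^{1/2}\Big|\sum_{k\in\Z}x_kw(k-t)e^{2\pi ijk/(2\delta-1)}\Big|^2,\qquad t\in P,\ 0\le j<2\delta-1 .
\end{equation}
Each pattern consists of samples of a trigonometric polynomial of degree less than $\delta$. We remove the prefactor and interpolate, placing the sample $(t,j)$ at $\tau=t/W$, $\xi=2\pi Wj/(2\delta-1)$. In this way $y$ becomes a periodic function on $T\times\R$. By Parseval's identity, its $L^2$ norm over one period is $\norm y_2$.

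To link the two models let $f_x$ be the measure with mass $W^{-1/2}x_k$ at $k/W$, $k\in\Z$, and let $\mathbb T=[0,d/W)\times[0,2\pi W)$. For $W\le d$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:link}
\begin{gathered}
\norm{V_\varphi f_x}_{L^2(\mathbb T)}^2=2\pi^{3/2}\norm x_2^2,\qquad \sup|V_\varphi f_x|+\sup_{T\times\R}|\A(x)|^{1/2}\le C\norm x_2,\\
\sup_{T\times\R}|\A(x)-\Sp_gf_x|\le Ce^{-\delta^2/(16W^2)}\norm x_2^2 .
\end{gathered}
\end{equation}
The last bound uses $|g(u)|\le Ce^{-u^2/4}e^{-u^2/8}$.

\subsection{Idea of the completion}

Let $(Lp)(z,\tau)=[h(\partial_z-\tau)p](z)$, where $\tau$ is held fixed in the differentiation. Define $\tilde L$ in the same way, with the coefficients of $h$ conjugated. Let $\Lambda$ be the linear operator with
\[
\Lambda(p\otimes\tilde p)(z,\zeta)=(Lp)(z,\tau)\,(\tilde L\tilde p)(\zeta,\tau),\qquad \tau=\tfrac12(z+\zeta).
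\]
Since $V_gf=e^{-\tau^2/2}(LF)(\tau+i\xi,\tau)$, we get
\begin{equation}\label{eq:lift}
\Sp_gf=\Sp[F],\qquad\text{where}\quad \Sp[p](\tau,\xi):=e^{-\tau^2}\Lambda(p\otimes p^*)(\tau+i\xi,\tau-i\xi).
\end{equation}

Thus the measurement applies $\Lambda$ to a kernel of rank one and restricts the result to the lines $z+\zeta\in2T$. Both operations have infinite-dimensional kernels. For example, $h(u)=u$ gives $\Sp_gf=\frac14(\Delta+2)\Sp_\varphi f$, so every solution of a Helmholtz equation is lost even if all shifts are measured.

As a polynomial in $\zeta$, $Lp$ has degree $m$, and its leading coefficient is a nonzero multiple of $p(z)$. The same holds for $\tilde L\tilde p$ as a polynomial in $z$. Hence
\begin{equation}\label{eq:rank}
H\in\Pol_N,\ \operatorname{rank}H\le2\quad\Longrightarrow\quad \Lambda H\in\Pol_{N+2m},\ \operatorname{rank}\Lambda H\le\rho .
\end{equation}
We show that, on polynomials of low rank, each of the two operations can be undone at a cost $e^{CN}$. Taylor approximation of degree $N$ has error $e^{-cN\log N}$ on a fixed disc, which is much smaller. This difference in rates produces the exponent $1-\eps$.

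\section{Results}

\begin{theorem}\label{thm:main}
Let $g$ be as in \eqref{eq:window}, $\alpha=(\sqrt5-1)/2$, $a\ge1$ and $\eps\in(0,1)$. If $f,f'\in\B$ satisfy $|\Sp_gf-\Sp_gf'|\le\eta$ on $T\times\R$, then
\[
\big|V_\varphi f(\mu)\overline{V_\varphi f(\mu')}-V_\varphi f'(\mu)\overline{V_\varphi f'(\mu')}\big|\le e^{C_\eps a^2}\eta^{1-\eps}
\]
for all $\mu,\mu'\in\R^2$ with $|\mu-\mu'|\le a$. If $\eta=0$, then $f'=e^{i\theta}f$ for some $\theta$.
\end{theorem}

The case $\mu=\mu'$ gives the Gaussian spectrogram at all shifts, and $\mu\ne\mu'$ gives the local relative phases. The form of the bound cannot be improved in the following respects.

\begin{proposition}\label{prop:sharp}
Let $g=\varphi$. Theorem~\ref{thm:main} is false for $\eps=0$, and it is false if $T$ is replaced by a single raster $a\Z$. For $\eps\le1/2$, its constant must grow at least like $e^{ca^2}$ with some $c>0$.
\end{proposition}

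\begin{corollary}\label{cor:2d}
Let $g_1,g_2$ be of the form \eqref{eq:window}, with scans $T_1,T_2$ as in Theorem~\ref{thm:main}. Let $f,f'$ be tempered distributions on $\R^2$ whose Gabor transforms are bounded by one. If their spectrograms for the window $g_1\otimes g_2$ differ by at most $\eta$ at all shifts in $T_1\times T_2$, then their Gaussian spectrograms differ by at most $e^{C_\eps a^2}\eta^{1-\eps}$ everywhere. Here $C_\eps$ depends on both windows.
\end{corollary}

\subsection{Local inversion step}

The next two propositions treat the two sources of loss. Put
\[
\Gamma_k=\{l+j\alpha:\ l,j\in\Z_{\ge0},\ l+j\le k\}.
\]

\begin{proposition}[Zeros of the ambiguity function]\label{prop:zeros}
If $H\in\Pol_N$ has rank at most two and $a\ge1$, then $\norm H_a\lesssim a^C\norm{\Lambda H}_a$.
\end{proposition}

\begin{proposition}[Long shifts]\label{prop:lines}
Assume $(D_{\rho N})$. If $\Psi\in\Pol_N$ has rank at most $\rho$, then
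\[
\norm\Psi\lesssim\max_{t\in\Gamma_J}\norm{\Psi(z,t-z)} .
\]
\end{proposition}

Let $\Omega=a\Gamma_J\times[-a,a]$, and let $\norm\cdot_\Omega$ be the $L^2$ norm on this union of segments. For $\lambda\in a\Z^2$ we have $\lambda+\Omega\subset T\times\R$. Let $B_\lambda\subset\R^2$ be the closed disc of radius $2a$ around $\lambda$. The two propositions imply that any polynomial that fits the local data has the correct local phases.

\begin{proposition}\label{prop:local}
For $\eps\in(0,1)$, $\eta\in(0,1]$ and $a\ge1$ there are $N\le C_\eps a^2+\eps\log(1/\eta)$ and $E\le e^{C_\eps a^2}\eta^{-\eps}$ with the following property. Assume $(D_{\rho(N+2m)})$ and let $f\in\B$, $\lambda\in a\Z^2$.
\begin{enumerate}
\item[(i)] The Taylor polynomial $F^N_\lambda$ of degree $N$ satisfies $\norm{\Sp[F_\lambda^N]-\Sp_gf_\lambda}_\Omega\le\eta$.
\item[(ii)] For every $p\in\Pol_N$ and $\mu,\mu'\in B_\lambda$,
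\[
\big|U_\lambda p(\mu)\overline{U_\lambda p(\mu')}-V_\varphi f(\mu)\overline{V_\varphi f(\mu')}\big|\le E\big(\norm{\Sp[p]-\Sp_gf_\lambda}_\Omega+\eta\big).
\]
\end{enumerate}
\end{proposition}

\subsection{Subspace completion algorithm}

We return to the model \eqref{eq:data}. Guarantees for \emph{BlockPR} involve $\min_k|x_k|$. Here this role is played by
\[
b(x)=\min_{\mu\in\R^2}\ \max_{|\mu'-\mu|\le1}|V_\varphi f_x(\mu')| .
\]
For $\norm x_2=1$, the local condition number of the data is
\[
\kappa_P(x)=\sup\big\{1/\norm{D\A(x)u}_2:\ \norm u_2=1,\ \Ima\langle x,u\rangle=0\big\}.
\]
No method can do better near $x$. Indeed, for a maximizing $u$ and $0<t<1$, the objects $x\pm tu$ have distance $2t$, while their data have distance $2t/\kappa_P(x)$. Define $\kappa_\infty(x)$ in the same way for the map $x\mapsto\Sp_\varphi f_x\in L^2(\mathbb T)$. It describes the ideal experiment with an untruncated Gaussian window and all real shifts.

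The algorithm uses an accuracy parameter $Q$, a noise bound $\nu$, and a degree $N=O(\log Q)$ that is fixed in Section~\ref{sec:algproof}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Phase retrieval from long shifts with subspace completion}

\smallskip
\textbf{1.} For each $\lambda\in a\Z^2\cap\mathbb T$ find $p_\lambda\in\Pol_N$ with $\norm{\Sp[p_\lambda]-y(\lambda+\cdot)}_\Omega\le2Q^{\eps/4}\nu$, and put $v_\lambda=U_\lambda p_\lambda$.

\smallskip
\textbf{2.} Choose $\mu_\lambda$ with $|\mu_\lambda-\lambda|\le1$ and $|v_\lambda(\mu_\lambda)|\ge1/(4Q)$. Along a spanning tree of the grid, rotate each $v_\lambda$ so that its phase at $\mu_\lambda$ agrees with that of its parent. Let $v=v_\lambda$ on $\lambda+[0,a)^2$, and let $x^{(0)}$ minimize $\norm{V_\varphi f_{x^{(0)}}-v}_{L^2(\mathbb T)}$.

\smallskip
\textbf{3.} Let $G$ be the restriction of $D\A(x^{(0)})$ to $Z=\{u:\Ima\langle u,x^{(0)}\rangle=0\}$, and $G^\dagger$ its pseudoinverse. Iterate $x^{(k+1)}=x^{(k)}+G^\dagger(y-\A(x^{(k)}))$.
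}}
\medskip

\begin{theorem}\label{thm:alg}
For $\eps\in(0,1)$ there are $c>0$ and $Q_0$, depending only on $h$ and $\eps$, such that the following holds. Let $Q\ge\max\{d,Q_0\}$, assume $(D_{\log Q})$, and let
\begin{equation}\label{eq:regime}
1\le W\le s\le cW\sqrt{\log Q},\qquad 15W\sqrt{\log Q}\le\delta\le d .
\end{equation}
Let $\norm x_2=1$ and $y=\A(x)+n$ with $\norm n_2\le\nu$.
\begin{enumerate}
\item[(a)] If $Q^{-14}\le\nu\le1$, then Step 1 succeeds, and for all $\lambda$ and $\mu,\mu'\in B_\lambda$,
\[
\big|v_\lambda(\mu)\overline{v_\lambda(\mu')}-V_\varphi f_x(\mu)\overline{V_\varphi f_x(\mu')}\big|\le Q^\eps\nu .
\]
\item[(b)] If $\nu=Q^{-14}$ and $b(x)\ge1/Q$, then
\[
\dist(x^{(k)},x)\le4\kappa_P(x)\norm n_2+2^{-k},\qquad \kappa_P(x)\le\min\{4Q^6,\ Q^\eps\kappa_\infty(x)\}.
\]
\end{enumerate}
Steps 1 and 2, and each iteration in Step 3, need $Q^{O(1)}$ operations on real numbers.
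\end{theorem}

Take $Q$ to be a fixed power of $d$, and take $s$ and $\delta$ of order $W\sqrt{\log Q}$. The number of measurements is then $(J+1)(d/s)(2\delta-1)=O(d)$. Exact data are inverted exactly in the limit $k\to\infty$, although the linear measurement map sees at most a fraction $(J+1)/s$ of the dimensions of the band. If $s\ge2\log Q$ is a Fibonacci number, one may take for $\alpha$ the preceding Fibonacci number divided by $s$. All shifts are then integers.

The condition on $b(x)$ holds for any object after a small random perturbation. Add independent complex Gaussians of variance $\sigma^2/d$ to its entries. By \eqref{eq:regime}, each value of $V_\varphi f_x$ is then Gaussian with variance at least $\sigma^2/(Cd)$. A union bound over $O(d)$ points gives $b(x)\ge\sigma/d^2$ with probability at least $1-C/d^2$.

\section{Proofs}

We use the following standard facts, proved in the appendix. They also apply to degrees $CN$ and, componentwise, to vector-valued polynomials of bounded dimension.

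\begin{lemma}\label{lem:poly}
Let $p,q\in\Pol_N$ be polynomials in one variable.
\begin{enumerate}
\item[(i)] The norm $\norm p$, the maximum of $|p|$ on a fixed disc $|z|\le C$ with $C\ge1$, and the $L^2$ norm on a unit segment in this disc agree up to factors $e^{CN}$. The first equivalence also holds in two variables. In particular, products, bounded translations and derivatives of bounded order increase norms by at most $e^{CN}$.
\item[(ii)] $\norm p\norm q\lesssim\norm{pq}$.
\item[(iii)] There is $\xi\in[0,1]$ with $\norm p\lesssim|p(t+i\xi)|$ for all $t\in[0,2]$.
\item[(iv)] If $t_0,\dots,t_N\in[0,1]$ are $1/(6N)$-separated and $\xi\in[0,1]$, then $\norm p\lesssim\max_j|p(t_j+i\xi)|$.
\end{enumerate}
\end{lemma}

\subsection{Zeros of the ambiguity function and proof of Proposition~\ref{prop:zeros}}

We first show that the kernel of $\Lambda$ contains no nonzero element of rank at most two, even among formal power series.

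\begin{lemma}\label{lem:formal}
Let $p,q\in\C[[z-z_0]]$, $\tilde p,\tilde q\in\C[[\zeta-\zeta_0]]$ and $H=p\otimes\tilde p-q\otimes\tilde q$. If $\Lambda H=0$, then $H=0$.
\end{lemma}

\begin{proof}
We may assume that $h$ is monic. The leading coefficients described before \eqref{eq:rank} show that $L$ and $\tilde L$ are injective. If $p,q$ or $\tilde p,\tilde q$ are linearly dependent, then $H$ is a single product, and the claim follows because power series form an integral domain. Suppose now that both pairs are independent. We derive a contradiction.

\emph{Step 1: a rational quotient.} Let $K=\C((z-z_0))$ and $\tilde K=\C((\zeta-\zeta_0))$. The identity
\[
Lp\cdot\tilde L\tilde p=Lq\cdot\tilde L\tilde q
\]
holds in the integral domain $K\otimes_\C\tilde K$. Here $Lp,Lq\in K[\zeta]$ and $\tilde L\tilde p,\tilde L\tilde q\in\tilde K[z]$. Choose a $\C(\zeta)$-linear map $\ell:\tilde K\to\C(\zeta)$ with $\ell(\tilde p)\ne0$, and apply $\mathrm{id}\otimes\ell$. This gives $Lp\cdot B=Lq\cdot A$ with $A,B\in\C(\zeta)[z]$. The leading coefficient of $B$ is a nonzero multiple of $\ell(\tilde p)$, so $B\ne0$. Therefore
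\[
R:=\frac{Lp}{Lq}=\frac{\tilde L\tilde q}{\tilde L\tilde p}\in\C(z,\zeta)=\C(z,\tau).
\]

\emph{Step 2: expansion in $\tau$.} Put $r=p/q$ and $\psi=q'/q$. By independence, $r'\ne0$. If $m=0$, then $R=r$, so $r$ is rational. Let $m\ge1$ and write $h(u)=u^m+h_1u^{m-1}+\cdots$. The polynomial $\Pi(\tau)=Lq/q\in K[\tau]$ begins with $(-\tau)^m+(m\psi+h_1)(-\tau)^{m-1}$. The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
R=\sum_{k=0}^m\frac{(-1)^kr^{(k)}}{k!}\frac{\Pi^{(k)}(\tau)}{\Pi(\tau)}
=r-\frac{mr'}\tau+\frac{\binom m2r''-(m\psi+h_1)r'}{\tau^2}+O(\tau^{-3}).
\end{equation}
By Step 1, all coefficients of this expansion lie in $\C(z)$. Hence $r$ is rational, and since $r'\ne0$, so is $\psi$.

\emph{Step 3: behaviour along rays.} As $z\to\infty$, a nonconstant rational function has a unique representation
\[
r(z)=r_\infty+\gamma z^e(1+o(1)),\qquad \gamma\ne0,\quad e\in\Z\setminus\{0\},
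\]
where $r_\infty=0$ if $e>0$. We claim that, for all but finitely many $\beta\in\C$, the function $R(z,\beta z)$ has the same $r_\infty$, $\gamma$ and $e$. This is clear for $m=0$.

For $m\ge1$ put $\chi=\psi-\tau$, so that $(-1)^k\Pi^{(k)}(\tau)=h^{(k)}(\partial_z+\chi)1$. The expression $(\partial_z+\chi)^j1$ equals $\chi^j$ plus a sum of products of fewer than $j$ factors taken from $\chi,\psi',\psi'',\dots$. Now substitute $\tau=(1+\beta)z/2$. For all but finitely many $\beta$, both $z$ and $\psi$ are $O(|\chi|)$, and hence so are the derivatives of $\psi$. It follows that $(\partial_z+\chi)^j1=\chi^j(1+o(1))$, and $\Pi^{(k)}/\Pi=O(1/|z|)$ for $k\ge1$. Also $r^{(k)}=O(|z|^{e-1})$ for $k\ge1$. The first equality in \eqref{eq:leibniz} now proves the claim.

Steps 2 and 3 apply equally to $R=\tilde L\tilde q/\tilde L\tilde p$, with the variables interchanged. They give $\tilde\gamma\ne0$ and $\tilde e\ne0$, independent of $\beta$, with
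\[
R(z,\beta z)=\tilde r_\infty+\tilde\gamma(\beta z)^{\tilde e}(1+o(1)).
\]
By uniqueness of the representation, $\gamma=\tilde\gamma\beta^{\tilde e}$ for all but finitely many $\beta$. This is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
Regard $z,\zeta$ and all derivatives $p^{(l)},q^{(l)},\tilde p^{(l)},\tilde q^{(l)}$ as countably many indeterminates. Then $H=p\tilde p-q\tilde q$ and each $\partial_z^j\partial_\zeta^k\Lambda H$ are polynomials in them. A common complex zero of the latter polynomials is a base point together with four formal series satisfying $\Lambda H=0$. By Lemma~\ref{lem:formal}, $H$ vanishes at every such zero.

Hilbert's Nullstellensatz holds over $\C$ in countably many variables \cite{Lang}: a polynomial that vanishes at all zeros of an ideal has a power in that ideal. We obtain a polynomial identity
\begin{equation}\label{eq:null}
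H^e=\sum_{j,k\le k_0}A_{jk}\,\partial_z^j\partial_\zeta^k\Lambda H ,
\end{equation}
in which the positive integers $e,k_0$ and the polynomials $A_{jk}$ depend only on $h$.

Now let $H\in\Pol_N$ have rank at most two. The asserted inequality is homogeneous, so we may assume $\norm H_a=1$. The singular value decomposition gives $H=p\otimes\tilde p-q\otimes\tilde q$, where all four factors have $\norm\cdot_a\le1$. On $|z|,|\zeta|\le2a$, Lemma~\ref{lem:poly}(i) yields
\[
|A_{jk}|\lesssim a^C,\qquad |\partial_z^j\partial_\zeta^k\Lambda H|\lesssim\norm{\Lambda H}_a .
\]
The maximum of $|H|$ on this set is at least one. Hence \eqref{eq:null} gives $1\lesssim a^C\norm{\Lambda H}_a$.
\end{proof}

\subsection{Long shifts and proof of Proposition~\ref{prop:lines}}

Write $[p,q](z,\zeta)=p(z)q(\zeta)-q(z)p(\zeta)$.

\begin{lemma}\label{lem:two}
Assume $(D_N)$. For all $p,q\in\Pol_N$,
\[
\norm{[p,q]}\lesssim\max_{\beta\in\{1,\alpha\}}\norm{[p,q](z,z+\beta)} .
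\]
\end{lemma}

\begin{proof}
A linear change of the pair $(p,q)$ multiplies both sides by the modulus of its determinant. So we may assume that $p,q$ are orthonormal, in which case the left side is $\sqrt2$. Let $\eta$ be the right side.

Choose $\xi$ for $p$ by Lemma~\ref{lem:poly}(iii), and put $R(t)=(q/p)(t+i\xi)$. Then $|R(t+\beta)-R(t)|\lesssim\eta$ for $t\in[0,1]$ and $\beta\in\{1,\alpha\}$. Let $t_j$ be the fractional part of $j\alpha$. Since $t_{j+1}$ equals $t_j+\alpha$ or $t_j+\alpha-1$, we get $|R(t_j)-R(0)|\lesssim\eta$ for $0\le j\le N$. Thus $|(q-R(0)p)(t_j+i\xi)|\lesssim\eta$. By $(D_N)$ the points $t_j$ are $1/(6N)$-separated, so Lemma~\ref{lem:poly}(iv) gives
\[
1\le\norm{q-R(0)p}\lesssim\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cas}
Assume $(D_{\rho N})$, and let $p_1,\dots,p_r\in\Pol_N$ be orthonormal with $r\le\rho$. There are $\gamma_1,\dots,\gamma_r\in\Gamma_{r-1}$ such that $\norm{\det(p_k(z+\gamma_l))_{k,l}}\gtrsim1$.
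\end{lemma}

\begin{proof}
Let $\mathbf p=(p_1,\dots,p_r)$. By induction on $k\le r$ we find $\gamma_1,\dots,\gamma_k\in\Gamma_{k-1}$ such that the exterior product
\[
\omega(z)=\mathbf p(z+\gamma_1)\wedge\dots\wedge\mathbf p(z+\gamma_k)
\]
satisfies $\norm\omega\gtrsim1$. For $k=1$ take $\gamma_1=0$. Given $\omega$ with $k<r$, we must show that
\[
\eta:=\max_{\gamma\in\Gamma_k}\norm{\omega(z)\wedge\mathbf p(z+\gamma)}\gtrsim1 .
\]

Fix $\beta\in\{1,\alpha\}$ and $|z|\le1$ with $\omega(z)\ne0$. Write $\mathbf p(z+\gamma_l+\beta)=v_l+n_l$, where $v_l$ lies in the $k$-dimensional subspace represented by $\omega(z)$ and $n_l$ is orthogonal to it. As $\gamma_l+\beta\in\Gamma_k$,
\[
|\omega(z)|\,|n_l|=|\omega(z)\wedge\mathbf p(z+\gamma_l+\beta)|\lesssim\eta .
\]
The product $v_1\wedge\dots\wedge v_k$ is a multiple of $\omega(z)$, and its distance from $\omega(z+\beta)$ is $\lesssim\max_l|n_l|$. Hence any two coordinates $\omega_I,\omega_{I'}$ satisfy
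\[
|[\omega_I,\omega_{I'}](z,z+\beta)|\lesssim\eta .
\]
This also holds if $\omega(z)=0$. Lemma~\ref{lem:two}, applied in degree $\rho N$, gives $\norm{[\omega_I,\omega_{I'}]}\lesssim\eta$.

Choose $|z_0|\le1$ and $I$ with $|\omega_I(z_0)|\gtrsim1$. Then $\norm{\omega_I}\gtrsim1$ and
\[
\norm{\omega_I(z)\omega(z_0)-\omega_I(z_0)\omega(z)}\lesssim\eta .
\]
Take the exterior product with $\mathbf p(z+\gamma_1)$, which annihilates $\omega(z)$. By Lemma~\ref{lem:poly}(i) and (ii) we obtain $\norm{\omega(z_0)\wedge\mathbf p}\lesssim\eta$. On the other hand, orthonormality gives
\[
\norm{\omega(z_0)\wedge\mathbf p}^2=\sum_{j=1}^r|\omega(z_0)\wedge\mathbf e_j|^2=(r-k)|\omega(z_0)|^2\gtrsim1 ,
\]
where the $\mathbf e_j$ are the standard basis vectors. So $\eta\gtrsim1$. The induction has at most $\rho$ steps, so all constants depend only on $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
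Write $\Psi=\sum_{k\le r}\sigma_kp_k\otimes q_k$ with $r\le\rho$, orthonormal families $(p_k)$ and $(q_k)$, and $\sigma_1\ge\dots\ge\sigma_r>0$. Lemma~\ref{lem:cas} provides matrices
\[
X(z)=(p_k(z+\gamma_l))_{l,k},\qquad Y(z)=(q_k(-z+\gamma'_l))_{k,l}
\]
whose determinants have norm $\gtrsim1$. Let $\Sigma=\operatorname{diag}(\sigma_k)$. The entries of $X\Sigma Y$ are $\Psi(z+\gamma_l,-z+\gamma'_{l'})$. These are restrictions of $\Psi$ to the lines with $t=\gamma_l+\gamma'_{l'}\in\Gamma_J$. Moreover,
\[
\operatorname{adj}(X)\,(X\Sigma Y)\,\operatorname{adj}(Y)=\det X\,\det Y\;\Sigma .
\]
Lemma~\ref{lem:poly}(i) and (ii) give $\sigma_1\lesssim\max_{t\in\Gamma_J}\norm{\Psi(z,t-z)}$. Finally, $\norm\Psi\le\sqrt\rho\,\sigma_1$.
\end{proof}

\subsection{Local inversion and proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $p,q\in\Pol_N$ and $H=p\otimes p^*-q\otimes q^*$. By \eqref{eq:rank}, Proposition~\ref{prop:lines} applies to $\Psi(z,\zeta)=\Lambda H(2az,2a\zeta)$. By \eqref{eq:lift}, for $t\in\Gamma_J$ and $z=t/2+i\xi/(2a)$,
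\[
\Psi(z,t-z)=e^{a^2t^2}\,(\Sp[p]-\Sp[q])(at,\xi).
\]
As $\xi$ runs through $[-a,a]$, the point $z$ runs through a unit segment. Propositions~\ref{prop:zeros} and~\ref{prop:lines} and Lemma~\ref{lem:poly}(i) therefore yield
\begin{equation}\label{eq:polyineq}
\max_{|z|,|\zeta|\le2a}|H(z,\zeta)|\le e^{C_0(N+a^2)}\norm{\Sp[p]-\Sp[q]}_\Omega ,
\end{equation}
where $C_0\ge1$ depends only on $h$.

Since $|F_\lambda(z)|\le e^{|z|^2/2}$, the $k$-th Taylor coefficient of $F_\lambda$ has modulus at most $(e/k)^{k/2}$. Put $C_1=e(J+3)^2$. If $N\ge4C_1a^2$, summing a geometric series gives
\[
|F_\lambda-F_\lambda^N|\le\vartheta:=(C_1a^2/N)^{N/2}\qquad\text{on }|z|\le(J+3)a .
\]
By Cauchy's estimates, after enlarging $C_0$, both
\[
\norm{\Sp[F_\lambda^N]-\Sp_gf_\lambda}_\Omega\qquad\text{and}\qquad\max_{|z|,|\zeta|\le2a}\big|F_\lambda^N\otimes(F_\lambda^N)^*-F_\lambda\otimes F_\lambda^*\big|
\]
are at most $e^{C_0a^2}\vartheta$. Choose
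\[
N=\big\lceil C_1e^{2C_0/\eps}a^2+(\eps/C_0)\log(1/\eta)\big\rceil .
\]
Then $\vartheta\le e^{-C_0N/\eps}\le e^{-C_0a^2}\eta$, which proves (i). Also $E:=2e^{C_0(N+a^2)}\le e^{C_\eps a^2}\eta^{-\eps}$. Part (ii) follows from \eqref{eq:polyineq} with $q=F_\lambda^N$, because the multiplier in \eqref{eq:U} has modulus at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\eta\le1$. Apply Proposition~\ref{prop:local} to both $f$ and $f'$, with $p$ the Taylor polynomial belonging to $f'_\lambda$. For $\mu,\mu'\in B_\lambda$ we get
\begin{equation}\label{eq:twosignals}
\big|V_\varphi f(\mu)\overline{V_\varphi f(\mu')}-V_\varphi f'(\mu)\overline{V_\varphi f'(\mu')}\big|\le E\big(\norm{\Sp_gf_\lambda-\Sp_gf'_\lambda}_\Omega+4\eta\big).
\end{equation}
The norm on the right is at most $C\sqrt a\,\eta$. Any two points at distance at most $a$ lie in a common disc $B_\lambda$ with $\lambda\in a\Z^2$, so the estimate follows. The case $\eta>1$ is trivial. If $\eta=0$, a passage to the limit shows that the entire functions of $f$ and $f'$ agree on a disc up to a unimodular constant. They then agree everywhere up to that constant, and so do $f$ and $f'$.
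\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use a variant of the examples in \cite{AW}. The functions $f^\pm(u)=(8\pi)^{-1/2}(e^{i\omega u}\pm ie^{-i\omega u})$ belong to $\B$ and satisfy
\[
\Sp_\varphi f^+-\Sp_\varphi f^-=e^{-\xi^2-\omega^2}\sin(2\omega\tau).
\]
For $\omega=\pi k/a$ with $k\in\mathbb N$, this difference vanishes for $\tau\in a\Z$. On $T\times\R$ it is at most $2\pi J\dist(k\alpha,\Z)$ times its maximum, and this factor can be made arbitrarily small. This proves the first two claims.

The scan has a gap of length at least $a/(J+1)$. Let $f$ be a unit point mass at its midpoint, and let $f'=0$. Then $\sup\Sp_\varphi f=1$, while $\eta\le e^{-a^2/(4(J+1)^2)}$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2d}]
In one dimension, Cauchy's estimates for $F_\lambda$ give $\sup|V_gf|\le C\sup|V_\varphi f|$. Fix $(\tau_2,\xi_2)\in T_2\times\R$ and apply $V_{g_2}$ in the second variable. This turns $f$ and $f'$ into elements of $C\B$. Theorem~\ref{thm:main} then bounds the difference of the spectrograms for the window $\varphi\otimes g_2$, for all $(\tau_1,\xi_1)$ and all $(\tau_2,\xi_2)\in T_2\times\R$. Now fix $(\tau_1,\xi_1)$ and apply Theorem~\ref{thm:main} in the second variable. The resulting exponent is $(1-\eps)^2$, and we rename $\eps$.
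\end{proof}

\subsection{Recovery of the object and proof of Theorem~\ref{thm:alg}}\label{sec:algproof}

Put $\eta=Q^{-14}$ and apply Proposition~\ref{prop:local} with a small $\eps_0$ in place of $\eps$. Since $a\le c\sqrt{\log Q}$, we can choose first $\eps_0$, then $c$ and then $Q_0$ so that
\[
E\le Q^{\eps/4},\qquad \rho(N+2m)\le\log Q .
\]
This fixes $N$. We increase $Q_0$ whenever constants or powers of $a$ have to be absorbed.

By \eqref{eq:link}, $f_x\in C\B$ for $\norm x_2\le2$, so Proposition~\ref{prop:local} applies with $C\eta$ in its error terms. By \eqref{eq:link} and \eqref{eq:regime}, $|\A(x)-\Sp_gf_x|\le C\eta$ on $T\times\R$. There are at most $8d$ grid points $\lambda$. Modulo periods, the sets $\lambda+\Omega$ cover each data point at most $Ca$ times.

We analyse Steps 1 and 2 under the weaker assumptions $\norm x_2\le2$ and, for Step 2, $b(x)\ge1/(2Q)$. Write $V=V_\varphi f_x$.

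\paragraph{Step 1.}
The polynomial $F_\lambda^N$ has residual at most $Ca\nu\le Q^{\eps/4}\nu$, so the problem in Step 1 is feasible. Every solution satisfies $\norm{\Sp[p_\lambda]-\Sp_g(f_x)_\lambda}_\Omega\le3Q^{\eps/4}\nu$. Proposition~\ref{prop:local}(ii) now gives (a).

\paragraph{Step 2.}
From now on $\nu=\eta$, so the error in (a) is at most $\beta:=Q\eta$. Since $b(x)\ge1/(2Q)$, the points $\mu_\lambda$ exist, and $|V(\mu_\lambda)|\ge1/(5Q)$. Taking $\mu'=\mu_\lambda$ in (a) gives, on $B_\lambda$,
\[
v_\lambda=V\cdot\overline{V(\mu_\lambda)}\big/\overline{v_\lambda(\mu_\lambda)}+O(Q\beta),\qquad \frac{|V(\mu_\lambda)|}{|v_\lambda(\mu_\lambda)|}=1+O(Q^2\beta).
\]
Thus $v_\lambda=e^{i\theta_\lambda}V+O(Q^2\beta)$ for some $\theta_\lambda$. The point $\mu_\lambda$ also lies in the discs of the adjacent grid points. Each rotation in Step 2 therefore adds a phase error $O(Q^3\beta)$. The tree has fewer than $8Q$ edges, so $v=e^{i\theta}V+O(Q^4\beta)$ on $\mathbb T$. The area of $\mathbb T$ is $2\pi d$, and \eqref{eq:link} yields
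\begin{equation}\label{eq:init}
\dist(x^{(0)},x)\le C\sqrt d\,Q^4\beta\le Q^6\eta .
\end{equation}

\paragraph{The condition number.}
Now let $x$ be as in (b), and let $\norm u_2=1$ with $\Ima\langle x,u\rangle=0$. Put $t=2Q^6\eta$ and $x^\pm=x\pm tu$. Then $b(x^\pm)\ge1/(2Q)$ and $\dist(x^+,x^-)=2t$. Since $\A$ is quadratic,
\[
\A(x^+)-\A(x^-)=2t\,D\A(x)u .
\]
If this vector had norm at most $\eta$, then $y=\A(x^+)$ would be admissible data for both objects. By \eqref{eq:init} we would get $2t\le2Q^6\eta$, which is false. Hence $\norm{D\A(x)u}_2>\eta/(2t)$, and $\kappa_P(x)\le4Q^6$.

Next apply \eqref{eq:twosignals} to $f_{x+u}$ and $f_{x-u}$ with $\mu=\mu'$. Square, integrate over $\lambda+[0,a)^2$ and sum over $\lambda$. This gives
\[
\norm{\Sp_\varphi f_{x+u}-\Sp_\varphi f_{x-u}}_{L^2(\mathbb T)}\le Ca^{3/2}E\big(\norm{D\A(x)u}_2+\sqrt d\,\eta\big)\le Q^\eps\norm{D\A(x)u}_2 ,
\]
where we used $\sqrt d\,\eta\le1/(4Q^6)$. The left side is twice the norm of the derivative of the complete Gaussian spectrogram in the direction $u$. Therefore $\kappa_P(x)\le Q^\eps\kappa_\infty(x)$.

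\paragraph{Step 3.}
Let $\A(\cdot,\cdot)$ be the symmetric real bilinear map with $\A(x,x)=\A(x)$. By \eqref{eq:link} its norm is at most $C\sqrt d\le Q$. Rotate $x$ so that $\langle x,x^{(0)}\rangle>0$, and put $e_k=x^{(k)}-x$. Then $e_k\in Z$ and $\norm{e_0}_2\le Q^6\eta$.

A unit vector $u\in Z$ satisfies $|\Ima\langle x,u\rangle|\le\norm{e_0}_2$, and $D\A(x)$ annihilates $ix$. Consequently
\[
\norm{Gu}_2\ge\frac{1-\norm{e_0}_2}{\kappa_P(x)}-2Q\norm{e_0}_2\ge\frac1{2\kappa_P(x)} .
\]
Since $\A(x^{(k)})-\A(x)=Ge_k+\A(e_k-2e_0,e_k)$, we have
\[
e_{k+1}=G^\dagger n-G^\dagger\A(e_k-2e_0,e_k).
\]
If $\norm{e_k}_2\le16Q^6\eta$, the last term has norm at most $144Q^{13}\eta\norm{e_k}_2\le\frac12\norm{e_k}_2$. Then
\[
\norm{e_{k+1}}_2\le2\kappa_P(x)\norm n_2+\tfrac12\norm{e_k}_2\le16Q^6\eta .
\]
Induction proves (b).

\paragraph{Complexity.}
The squared residual in Step 1 is a polynomial of degree four in $2N+2$ real variables. We use the following case of \cite{Ren}. Suppose that a bounded number of polynomial inequalities of bounded degree in $l$ real variables have a solution of norm at most $R$. Then a point within distance $\epsilon$ of a solution can be found in $2^{O(l)}\log\log(3+R/\epsilon)$ operations.

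Here $l=O(\log Q)$, and a solution with half the permitted residual and $\norm p_a\le Q$ exists. So the accuracy $\epsilon=Q^{-C}$ suffices, and the cost is $Q^{O(1)}$. The points $\mu_\lambda$ and all integrals can be computed on grids of mesh $Q^{-C}$, because the functions involved have derivatives of size $Q^{O(1)}$ on each cell. The remaining operations are linear algebra. \qed

\begin{remark}[Gaussian windows]\label{rem:gauss}
For $h=1$, Step 1 can be replaced by a singular value decomposition of size $O(N)$. Let $p(z)=F_\lambda^N(2az)$, and in this remark allow factors $e^{C(N+a^2)}$ in $\lesssim$. A least squares fit to the three patterns with $t\in\{0,1,\alpha\}$ gives the polynomials $Y_t(\zeta)=p(t-\zeta)p^*(\zeta)$ with error $\lesssim\nu$. For every $q\in\Pol_N$,
\[
Y_0(\zeta)q(t-\zeta)-Y_t(\zeta)q(-\zeta)=p^*(\zeta)\,[p,q](-\zeta,t-\zeta),\qquad t\in\{1,\alpha\}.
\]
The left side is linear in $q$, is known from the data, and vanishes for $q=p$.

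Let $q$ be a unit singular vector for the smallest singular value of the noisy system. Lemmas~\ref{lem:poly}(ii) and~\ref{lem:two} give $\norm p\norm{[p,q]}\lesssim\nu$. Hence $\norm{p\otimes p^*-\sigma\,q\otimes q^*}\lesssim\nu$ with $\sigma=|\langle p,q\rangle|^2$. The scalar $\sigma\ge0$ is found with error $\lesssim\nu$ by fitting $\sigma q(-\zeta)q^*(\zeta)$ to $Y_0$. With smaller $\eps_0$ and $c$, Theorem~\ref{thm:alg} therefore remains valid for this linear version of Step 1.
\end{remark}

\section{Conclusion and future work}

For windows of the form \eqref{eq:window} and interlaced scans, neither the zeros of the ambiguity function nor long shifts prevent stable completion, whatever the object. In the discrete model, a number of measurements proportional to $d$ suffices to approach the conditioning of complete Gaussian data, under the assumptions of Theorem~\ref{thm:alg}.

Several restrictions remain. Condition \eqref{eq:regime} makes the truncation of the window negligible, so the ratio $W/\delta=0.3$ used in the experiments of \cite{FKMS} is not covered. For $m\ge1$ the constants from \eqref{eq:null} are not explicit, and Step 1 is polynomial but not practical. The noise threshold $Q^{-14}$ has not been optimized, and we have run no numerical experiments. Natural next steps are a linear version of Step 1 for all $m$, and an extension to non-separable windows in two dimensions.

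\begin{thebibliography}{99}\small
\bibitem{AG} R.~Alaifari, P.~Grohs, Gabor phase retrieval is severely ill-posed, arXiv:1805.06716.
\bibitem{AW} R.~Alaifari, M.~Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, J. Fourier Anal. Appl. 28 (2022).
\bibitem{Phasebook} M.~Allain et al., Phasebook: a survey of selected open problems in phase retrieval, arXiv:2505.15351.
\bibitem{BR} C.~Bortolotto, J.~P.~G.~Ramos, A complex-analytic proof of square-restricted stable phase retrieval in Fock space, arXiv:2608.26365.
\bibitem{DGLT} J.~de Dios Pont, J.~Greilhuber, L.~Liehr, M.~A.~Taylor, Phase retrieval from a uniformly discrete point set, arXiv:2609.28341.
\bibitem{DJLT} J.~de Dios Pont, P.~Jaming, L.~Liehr, M.~A.~Taylor, Prescribed holes in the time frequency plane and ptychographic phase retrieval, arXiv:2611.40713.
\bibitem{FKMS} A.~Forstner, F.~Krahmer, O.~Melnyk, N.~Sissouno, Well conditioned ptychographic imaging via lost subspace completion, arXiv:2004.04458.
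\bibitem{GL} P.~Grohs, L.~Liehr, On foundational discretization barriers in STFT phase retrieval, J. Fourier Anal. Appl. 28 (2022).
\bibitem{GR} P.~Grohs, M.~Rathmair, Stable Gabor phase retrieval and spectral clustering, Comm. Pure Appl. Math. 72 (2019).
\bibitem{IPSV} M.~Iwen, B.~Preskitt, R.~Saab, A.~Viswanathan, Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization, Appl. Comput. Harmon. Anal. 48 (2020).
\bibitem{JEH} K.~Jaganathan, Y.~C.~Eldar, B.~Hassibi, STFT phase retrieval: uniqueness guarantees and recovery algorithms, arXiv:1508.02820.
\bibitem{JR} P.~Jaming, M.~Rathmair, Gabor phase retrieval via semidefinite programming, arXiv:2310.11214.
\bibitem{Lang} S.~Lang, Hilbert's Nullstellensatz in infinite-dimensional space, Proc. Amer. Math. Soc. 3 (1952).
\bibitem{Nak} N.~Nakajima, Phase-retrieval system using a shifted Gaussian filter, J. Opt. Soc. Am. A 15 (1998).
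\bibitem{PMVI} M.~Perlmutter, S.~Merhi, A.~Viswanathan, M.~Iwen, Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization, arXiv:1907.10773.
\bibitem{PS} B.~Preskitt, R.~Saab, Admissible measurements and robust algorithms for ptychography, arXiv:1910.03027.
\bibitem{Ren} J.~Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM J. Comput. 21 (1992).
\bibitem{Wel} M.~Wellershoff, Phase retrieval of entire functions and its implications for Gabor phase retrieval, arXiv:2202.03733.
\bibitem{XLTK} G.~Xu, H.~Liu, L.~Tong, T.~Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Process. 43 (1995).
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:poly}}

The comparison of $\norm p$ with the maximum on a disc or polydisc follows from Parseval's identity and the triangle inequality.

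For (iv), order the nodes increasingly. Then
\[
\prod_{k\ne j}|t_j-t_k|\ge\frac{j!\,(N-j)!}{(6N)^N}\ge(12e)^{-N},
\]
so each Lagrange basis polynomial has norm at most $e^{CN}$. The same argument works on any unit segment in a fixed disc. Applying it to the nodes $(j+\theta)/(N+1)$, squaring and integrating over $\theta\in[0,1]$ gives the $L^2$ statement in (i).

For $p=p_0\prod_j(z-z_j)$ let $M(p)=|p_0|\prod_j\max\{1,|z_j|\}$ be the Mahler measure. Jensen's formula and Vieta's formulas give $M(p)\le\norm p\le2^NM(p)$. Since $M$ is multiplicative, (ii) follows.

For (iii) let $z=t+i\xi$ with $t\in[0,2]$ and $\xi\in[0,1]$. If $|z_j|\ge6$, then $|z-z_j|\ge|z_j|/2$. For the other zeros use $|z-z_j|\ge|\xi-\Ima z_j|$ and
\[
\int_0^1\log|\xi-\Ima z_j|\,d\xi\ge-2 .
\]
Summing over these zeros, we find $\xi$ such that $|p(t+i\xi)|\ge(6e^2)^{-N}M(p)$ for all $t\in[0,2]$. \qed

\end{document}
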